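\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tf}{\tilde{f}}

\title{Subsampling outperforms empirical risk minimization in stochastic strongly convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng's method minimizes a nonsmooth $\lambda$-strongly convex function from $n$ samples with expected error $2G^2/(\lambda(n+3))$. We give two methods with smaller, dimension-free constants. If the sample functions are strongly convex and can be queried repeatedly, the first attains the leading term $\frac{1+\sqrt2}{4}\sigma^2/(\lambda n)\approx0.604\,\sigma^2/(\lambda n)$, where $\sigma^2\le G^2$ is the subgradient variance. For linear models the second attains the optimal constant $1/2$, and for support vector machines it needs only $n$ first-order oracle calls. We also show that the worst-case constant of empirical risk minimization over general strongly convex samples is exactly $1$.
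\end{abstract}

\section{Problem Setting}

Let $\Gamma\subset\mathbb{R}^d$ be compact and convex, with $d$ arbitrary. The task is to find a point $y\in\Gamma$ with small suboptimality
\begin{equation}
S(y)=f(y)-f(w^*),\qquad w^*=\arg\min_\Gamma f,\qquad f=\E\tf_i,
\end{equation}
using $n$ i.i.d.\ sample functions $\tf_1,\ldots,\tf_n$. An oracle call on sample $i$ at a point $x$ returns $\tf_i(x)$ and a subgradient $\nabla\tf_i(x)$. We write $\nabla f(x)=\E\nabla\tf_i(x)$ and assume that, for all $x,w\in\Gamma$,
\begin{subequations}\label{assume}
\begin{align}
\text{(strongly convex)}\quad&\tf_i(w)\ge\tf_i(x)+\langle\nabla\tf_i(x),w-x\rangle+\tfrac\lambda2\|w-x\|^2,\label{sc}\\
\text{(bounded)}\quad&\|\nabla\tf_i(x)\|\le G,\qquad \E\|\nabla\tf_i(x)-\nabla f(x)\|^2\le\sigma^2\le G^2 .
\end{align}
\end{subequations}
No smoothness is assumed. For a set $T$ of indices, put
\[
\tf_T=\frac1{|T|}\sum_{i\in T}\tf_i,\qquad x_T=\arg\min_\Gamma\tf_T .
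\]
Empirical risk minimization (ERM) outputs $x_{[n]}$, where $[n]=\{1,\ldots,n\}$.

Cheng \cite{cheng} obtained $\E S(y)\le2G^2/(\lambda(n+3))$ with one call per sample, assuming strong convexity of $f$ only. That paper ends by asking how to close the gap to $\sigma^2/(2\lambda n)$, a rate it attributes to ERM, and what further information about the samples this takes. We study the question in two settings.

In the first setting the samples are arbitrary subject to \eqref{assume}, and each may be called more than once. The second setting is that of \emph{linear models}:
\begin{equation}\label{glm}
\tf_i(x)=\phi_i(\langle a_i,x\rangle)+R(x),\qquad G_0^2=\E\|a_i\|^2 .
\end{equation}
Here $\phi_i:\mathbb{R}\to\mathbb{R}$ is convex and $1$-Lipschitz, $a_i$ is bounded, and $R$ is a known continuous $\lambda$-strongly convex function.

The example that motivates \cite{cheng}, the support vector machine (SVM), is a linear model with $\phi_i(t)=\max(0,1-t)$, $R=\frac\lambda2\|\cdot\|^2$ and $0\in\Gamma$. A call at the origin returns $-a_i$. Hence $G_0\le G$, and one call determines the whole sample. The logistic loss is also determined by one call.

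\section{Algorithm}

Both algorithms minimize an empirical risk on a random part of the data. Algorithm 1 averages the minimizers of several subsamples, each holding about $59\%$ of the data. Subsample averaging is a classical device \cite{breiman,buhlmann}; our contribution is the guarantee and the fraction that yields it.

\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 1} (general samples)\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Receive $\Gamma,\lambda,n,B,M$
\STATE $\tau\gets2-\sqrt2$, \ $k\gets\lfloor\tau n\rfloor$
\FOR{$b=1,\ldots,B$}
\STATE Draw a uniform $k$-element subset $T_b\subset[n]$ and choose $z_1\in\Gamma$
\FOR{$t=1,\ldots,M$}
\STATE Draw $i$ uniformly from $T_b$ and set $z_{t+1}\gets\mathrm{Proj}_\Gamma\big(z_t-\frac{2}{\lambda(t+1)}\nabla\tf_i(z_t)\big)$
\ENDFOR
\STATE $\hat x_b\gets\frac{2}{M(M+1)}\sum_{t=1}^Mtz_t$
\ENDFOR
\STATE Output $y_n=\frac1B\sum_b\hat x_b$
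\end{algorithmic}
\rule{\linewidth}{0.5mm}
\medskip

Algorithm 2 randomizes the sample size. It divides the empirical loss by the parameter $m$, not by the number of samples drawn.

\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 2} (linear models)\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Receive $\Gamma,R,n$
\STATE $m\gets n-\sqrt{n\ln n}$
\STATE Draw $N$ from the Poisson law with mean $m$, conditioned on $N\le n$
\STATE Receive $(\phi_i,a_i)$ for $i=1,\ldots,N$ (for an SVM, one oracle call each)
\STATE Output $y_n=\arg\min_{x\in\Gamma}\big\{\frac1m\sum_{i=1}^N\phi_i(\langle a_i,x\rangle)+R(x)\big\}$
\end{algorithmic}
\rule{\linewidth}{0.5mm}

\section{Analysis}

We compare the output with a nearby point that has seen one more sample. The comparison costs an amount proportional to the influence of that sample, while strong convexity gives back an amount proportional to the variance of the minimizers. The usual stability argument discards this second amount. Both algorithms are designed so that it pays for much of the first. We begin with the usual estimate.

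\begin{lemma}\label{stab}
(Stability, cf.\ \cite{bousquet,zhang,sss}) If $|T|=k$ and $i\notin T$, then $\|x_{T\cup\{i\}}-x_T\|\le\frac{G}{\lambda(k+1)}$.
\end{lemma}

\begin{proof}
Call the distance $r$. Add the quadratic growth inequalities of $k\tf_T$ and $(k+1)\tf_{T\cup\{i\}}$ at their minimizers, and then use \eqref{assume}:
\[
\tfrac\lambda2(2k+1)r^2\le\tf_i(x_T)-\tf_i(x_{T\cup\{i\}})\le Gr-\tfrac\lambda2r^2 .\qedhere
\]
\end{proof}

Fix $n\ge18$ and take $\tau,k$ as in Algorithm 1. Then
\begin{equation}\label{krange}
\tau(n-2)\le k\le\tau n,\qquad 2k\ge n+1 .
\end{equation}
Let $\tf_0$ be an additional independent sample, used only in the analysis. For $|T|=k$, the point $x_T$ is a bounded symmetric function of $k$ i.i.d.\ samples. Its Hoeffding decomposition \cite{hoeffding,efron}, taken coordinatewise, is
\begin{equation}\label{hoeff}
x_T=\bar x+\sum_{\emptyset\ne A\subset T}h_A,\qquad \E\|h_A\|^2=\rho_{|A|}\Big/\binom{k}{|A|},
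\end{equation}
which defines $\rho_1,\ldots,\rho_k\ge0$. Here $\bar x=\E x_T$. The term $h_A$ depends only on the samples indexed by $A$, and it has mean zero in each of them when the others are fixed. Distinct terms are therefore orthogonal, and $\E\|x_T-\bar x\|^2=\sum_j\rho_j$. The next lemma shows that averaging damps the terms of order $j$ geometrically.

\begin{lemma}\label{spec}
(Effect of averaging) Let $T$ be a uniform $k$-subset of $[n]$, and obtain $T'$ by replacing a uniform element of $T$ with $0$. Let $X$ and $X'$ be the expectations of $x_T$ and $x_{T'}$ given $\tf_0,\ldots,\tf_n$. Then $X-X'=D_0+D_1$, where $D_1$ has mean zero given $\tf_1,\ldots,\tf_n$, and
\begin{equation}\label{three}
\E\|D_0\|^2\le\frac1{k^2}\sum_jj^2\tau^j\rho_j,\qquad
\E\|D_1\|^2\le\frac1k\sum_jj\tau^{j-1}\rho_j,\qquad
\E\|X'-\bar x\|^2\le\sum_j\tau^j\rho_j .
\end{equation}
\end{lemma}

\begin{proof}
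A fixed $j$-subset of $[n]$ lies in $T$ with probability $p_j=\binom kj/\binom nj$. It lies in $T'$ with probability $p'_j=\binom{k-1}j/\binom nj=(1-j/k)p_j$. Both are at most $\tau^j$. Averaging \eqref{hoeff} gives
\[
X=\bar x+\sum_{A\ne\emptyset}p_{|A|}h_A,\qquad
X'=\bar x+\sum_{A\ne\emptyset}p'_{|A|}h_A+\sum_Ap'_{|A|}h_{A\cup\{0\}},
\]
where $A\subset[n]$ and terms with coefficient zero are omitted. Take
\[
D_0=\sum_{A\neq\emptyset}\frac{|A|}kp_{|A|}h_A,\qquad D_1=-\sum_Ap'_{|A|}h_{A\cup\{0\}} .
\]
By orthogonality,
\[
\E\|D_0\|^2=\sum_j\frac{j^2}{k^2}p_j\rho_j,\qquad
\E\|D_1\|^2=\sum_j\binom n{j-1}(p'_{j-1})^2\frac{\rho_j}{\binom kj}=\sum_j\frac jkp'_{j-1}\rho_j .
\]
These give the first two bounds. Since $p'_{j-1}=p_j(n-j+1)/k$, we also have
\[
\E\|X'-\bar x\|^2=\sum_j\Big[\Big(1-\frac jk\Big)^2p_j+\frac jkp'_{j-1}\Big]\rho_j
=\sum_j\Big[1-\frac{j(2k-n-1)}{k^2}\Big]p_j\rho_j .
\]
The third bound follows from \eqref{krange}.
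\end{proof}

Obtain $T'_b$ from $T_b$ as in Lemma \ref{spec}, independently for each $b$, and put
\[
y=\frac1B\sum_bx_{T_b},\qquad y'=\frac1B\sum_bx_{T'_b},\qquad Q=\sum_j\Big(1-\frac{\tau^j}2\Big)\rho_j .
\]
Every minimizer in $y'$ has seen $\tf_0$. This lets us use strong convexity twice, once at the minimizers and once in Jensen's inequality. The Jensen term is the one left unused in \cite{cheng}; it is exploited for deterministic iterates in \cite{zzx}.

\begin{lemma}\label{insample}
(Loss on a sample already seen) \ $\E\tf_0(y')\le f(w^*)-\lambda Q+\dfrac{G^2}{\lambda kB}$.
\end{lemma}

\begin{proof}
By symmetry among the samples in $T'$ and quadratic growth of $\tf_{T'}$,
\begin{equation}\label{first}
\E\tf_0(x_{T'})=\E\tf_{T'}(x_{T'})\le f(w^*)-\frac\lambda2\E\|x_{T'}-w^*\|^2\le f(w^*)-\frac\lambda2\sum_j\rho_j .
\end{equation}
Averaging \eqref{sc} with $x=y'$ and $w=x_{T'_b}$ gives
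\begin{equation}\label{jensen}
\tf_0(y')\le\frac1B\sum_b\tf_0(x_{T'_b})-\frac\lambda{2B}\sum_b\|x_{T'_b}-y'\|^2 .
\end{equation}
Given the samples, the points $x_{T'_b}$ are i.i.d.\ with mean $X'$. Hence
\begin{align}
\E\frac1B\sum_b\|x_{T'_b}-y'\|^2&=\Big(1-\frac1B\Big)\Big(\sum_j\rho_j-\E\|X'-\bar x\|^2\Big)\nonumber\\
\text{(by \eqref{three})}\quad&\ge\sum_j(1-\tau^j)\rho_j-\frac1B\sum_j\rho_j .\label{spread}
\end{align}
By \eqref{hoeff}, $\E\|x_T-x_{T'}\|^2=\frac2k\sum_jj\rho_j$. Two applications of Lemma \ref{stab}, through $x_{T\cup\{0\}}$, give
\begin{equation}\label{replace}
\|x_T-x_{T'}\|\le\frac{2G}{\lambda k} .
\end{equation}
Thus $\sum_j\rho_j\le2G^2/(\lambda^2k)$. Insert this, \eqref{first} and \eqref{spread} into \eqref{jensen}.
\end{proof}

We can now prove the bound for general samples.

\begin{theorem}\label{main}
Assume \eqref{assume}. For all $n\ge18$ and $B,M\ge1$, the output of Algorithm 1 satisfies
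\begin{equation}\label{mainbound}
\E S(y_n)\le\frac{1+\sqrt2}{4\lambda(n-2)}\Big(\sigma+\frac{2G}{\sqrt{n-2}}\Big)^2+\frac{6G^2}{\lambda n\sqrt B}+\frac{2G^2}{\lambda\sqrt M} .
\end{equation}
\end{theorem}

\begin{proof}
The point $y$ is independent of $\tf_0$, so
\begin{equation}\label{lift}
\E f(y)=\E\tf_0(y)\le\E\tf_0(y')+\E\langle\nabla\tf_0(y),y-y'\rangle .
\end{equation}
Write $y-y'=D_0+D_1+D_2$. Given the samples, $D_2$ is an average of $B$ independent centered copies of $x_T-x_{T'}$. By \eqref{replace}, $\E\|D_2\|^2\le4G^2/(\lambda^2k^2B)$.

The vector $D_1$ has mean zero given $\tf_1,\ldots,\tf_n$ and the sets $T_b$, so $\E\langle\nabla f(y),D_1\rangle=0$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cs}
\E\langle\nabla\tf_0(y),y-y'\rangle\le\sigma\sqrt{\E\|D_1\|^2}+G\sqrt{\E\|D_0\|^2}+\frac{2G^2}{\lambda k\sqrt B} .
\end{equation}

The value $\tau=2-\sqrt2$ is chosen so that, for every $j\ge1$,
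\begin{equation}\label{tau}
j\tau^{j-1}\le\sqrt2\Big(1-\frac{\tau^j}2\Big),\qquad j^2\tau^j\le2\sqrt2\Big(1-\frac{\tau^j}2\Big).
\end{equation}
The first inequality is an equality for $j=1$ and $j=2$. From $j=2$ on, its left side decreases because $3\tau/2<1$, and its right side increases. In the second inequality the left side peaks at $j=4$, where it is less than $1.89$, and the right side is at least $2$.

By \eqref{three} and \eqref{tau}, $\E\|D_1\|^2\le\sqrt2Q/k$ and $\E\|D_0\|^2\le2\sqrt2Q/k^2$. Combining \eqref{lift}, \eqref{cs} and Lemma \ref{insample},
\begin{align*}
\E S(y)&\le\Big(\sigma+G\sqrt{2/k}\Big)\sqrt{\sqrt2Q/k}-\lambda Q+\frac{3G^2}{\lambda k\sqrt B}\\
\text{(maximizing over $Q$)}\quad&\le\frac{\sqrt2}{4\lambda k}\Big(\sigma+G\sqrt{2/k}\Big)^2+\frac{3G^2}{\lambda k\sqrt B} .
\end{align*}
Since $\sqrt2/\tau=1+\sqrt2$ and $2/\tau<4$, \eqref{krange} bounds this by the first two terms of \eqref{mainbound}.

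It remains to replace $y$ by $y_n$. The inner loop is the method of \cite{ljsb} applied to $\tf_{T_b}$. That paper shows that, given the samples and $T_b$, the expectation of $\tf_{T_b}(\hat x_b)-\tf_{T_b}(x_{T_b})$ is at most $2G^2/(\lambda(M+1))$. Quadratic growth then gives $\E\|\hat x_b-x_{T_b}\|\le2G/(\lambda\sqrt M)$. As $f$ is $G$-Lipschitz, $\E f(y_n)\le\E f(y)+2G^2/(\lambda\sqrt M)$.
\end{proof}

\begin{corollary}\label{cor}
For $0<\epsilon\le1$, Algorithm 1 can use $n$ samples and $O(n^2/\epsilon^4)$ oracle calls to achieve
\[
\E S(y_n)\le\frac{1+\sqrt2}{4}\cdot\frac{\sigma^2}{\lambda n}+\big(8\epsilon+O(n^{-1/2})\big)\frac{G^2}{\lambda n},
\]
where the implied constants are absolute.
\end{corollary}

\begin{proof}
Take $B=\lceil\epsilon^{-2}\rceil$ and $M=\lceil n^2\epsilon^{-2}\rceil$ in \eqref{mainbound}, and use $\sigma\le G$.
\end{proof}

We turn to linear models. For a sample $\xi=(\phi,a)$ write $\ell_\xi(x)=\phi(\langle a,x\rangle)$, and define its direction of descent by
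\[
s_\xi(x)=\begin{cases}
+1&\text{if $\phi(t)<\ell_\xi(x)$ for some $t>\langle a,x\rangle$,}\\
-1&\text{if $\phi(t)<\ell_\xi(x)$ for some $t<\langle a,x\rangle$,}\\
0&\text{otherwise.}
\end{cases}
\]
By convexity the first two cases exclude each other. The key fact is that, apart from ties, two samples cannot each change the direction of the other.

\begin{lemma}\label{flip}
(No mutual change of direction) Let $\Phi$ be continuous and strongly convex on $\Gamma$, with minimizer $x$, and let $m>0$. For $r=1,2$, let $\xi_r=(\phi_r,a_r)$ and let $x_r$ minimize $\Phi+\ell_{\xi_r}/m$. If $s_{\xi_1}(x_2)\ne s_{\xi_1}(x)$ and $s_{\xi_2}(x_1)\ne s_{\xi_2}(x)$, then $\langle a_2,x_1\rangle$ is an endpoint of the interval $\arg\min\phi_2$.
\end{lemma}

\begin{proof}
The hypotheses imply $x_r\ne x$, and hence $\ell_{\xi_r}(x_r)<\ell_{\xi_r}(x)$. After replacing $(\phi_r,a_r)$ by $(\phi_r(-\,\cdot),-a_r)$ if necessary, we have $\langle a_r,x\rangle<\langle a_r,x_r\rangle$ and $s_{\xi_r}(x)=1$. Since $s_{\xi_r}$ also takes another value, $\phi_r$ has a smallest minimizer $b_r$. Moreover, $s_{\xi_r}(w)=1$ exactly when $\langle a_r,w\rangle<b_r$.

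The function $\Phi$ increases strictly along every segment starting at $x$. It follows that $\langle a_r,x_r\rangle\le b_r$, since otherwise the point of $[x,x_r]$ with inner product $b_r$ would improve on $x_r$. The hypotheses now give
\[
\langle a_1,x\rangle<\langle a_1,x_1\rangle\le b_1\le\langle a_1,x_2\rangle,\qquad
\langle a_2,x\rangle<\langle a_2,x_2\rangle\le b_2\le\langle a_2,x_1\rangle .
\]
So some $z\in[x,x_2]$ has $\langle a_1,z\rangle=\langle a_1,x_1\rangle$. Optimality of $x_1$ yields $\Phi(x_1)\le\Phi(z)\le\Phi(x_2)$. By symmetry $\Phi(x_2)\le\Phi(x_1)$, so all three values agree. Strict increase gives $z=x_2$, and uniqueness of the minimizer gives $z=x_1$. Hence $x_1=x_2$ and $\langle a_2,x_1\rangle=b_2$.
\end{proof}

Let $P$ be the law of $\xi$. Let $\eta$ be a Poisson process with intensity $\mu=mP$, that is, a multiset of $\mathrm{Poisson}(m)$ many i.i.d.\ samples. Write $\Delta_\xi Y=Y(\eta+\xi)-Y(\eta)$ for the effect of adding one sample. For a bounded vector-valued function $u(\eta,\xi)$, define
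\[
\delta(u)=\sum_{\xi\in\eta}u(\eta-\xi,\xi)-\int u(\eta,\xi)\,\mu(d\xi).
\]
This is the Kabanov--Skorokhod integral. We recall two standard identities, with their short proofs.

\begin{lemma}\label{iso}
(Duality and isometry) If $\|Y(\eta)\|\le C(1+|\eta|)$ for a constant $C$, then
\begin{align}
\E\langle Y,\delta(u)\rangle&=\E\int\langle\Delta_\xi Y,u(\eta,\xi)\rangle\,\mu(d\xi),\label{dual}\\
\E\|\delta(u)\|^2&=\E\int\|u(\eta,\xi)\|^2\mu(d\xi)+\E\iint\langle\Delta_{\xi'}u(\eta,\xi),\Delta_\xi u(\eta,\xi')\rangle\,\mu(d\xi)\mu(d\xi').\label{isom}
\end{align}
\end{lemma}

\begin{proof}
Mecke's equation \cite[Theorem 4.1]{lastpenrose} states that $\E\sum_{\xi\in\eta}g(\eta,\xi)=\E\int g(\eta+\xi,\xi)\mu(d\xi)$ for integrable $g$. Taking $g=\langle Y(\eta),u(\eta-\xi,\xi)\rangle$ gives \eqref{dual}.

From the definition, $\Delta_\xi\delta(u)=u(\eta,\xi)+\delta(\Delta_\xi u)$. To get \eqref{isom}, apply \eqref{dual} with $Y=\delta(u)$. Then, for each fixed $\xi$, apply it again to $\E\langle u(\eta,\xi),\delta(\Delta_\xi u)\rangle$.
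\end{proof}

\begin{theorem}\label{linear}
For a linear model \eqref{glm} and any $m>0$, the minimizer $x_\eta$ of $\Phi_\eta=\frac1m\sum_{\xi\in\eta}\ell_\xi+R$ over $\Gamma$ satisfies
\begin{equation}\label{half}
\E S(x_\eta)\le\frac{G_0^2}{2\lambda m} .
\end{equation}
Consequently, for $n\ge2$, the output of Algorithm 2 satisfies
\begin{equation}\label{halfn}
\E S(y_n)\le\frac{G_0^2}{2\lambda\,(n-\sqrt{n\ln n})(1-n^{-1/2})}=(1+o(1))\frac{G_0^2}{2\lambda n} .
\end{equation}
\end{theorem}

\begin{proof}
First we remove ties. Replace $\phi(t)$ by $\phi(t+\epsilon U)$, where $U$ is uniform on $[0,1]$ and drawn independently for each sample. This changes $f$ by at most $\epsilon$ and $\Phi_\eta$ by at most $\epsilon|\eta|/m$, uniformly on $\Gamma$, and it leaves $G_0$ unchanged. By strong convexity the minimizers converge as $\epsilon\to0$. By bounded convergence it suffices to prove \eqref{half} for the perturbed model.

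For $\xi=(\phi,a)$ put $u(\eta,\xi)=s_\xi(x_\eta)\,a$. If $x_{\eta+\xi}\ne x_\eta$, then $\ell_\xi(x_{\eta+\xi})<\ell_\xi(x_\eta)$, so $s_\xi(x_\eta)$ is the sign of $\langle a,x_{\eta+\xi}-x_\eta\rangle$. Since $\phi$ is $1$-Lipschitz, in all cases
\begin{equation}\label{lin}
\ell_\xi(x_\eta)-\ell_\xi(x_{\eta+\xi})\le\langle u(\eta,\xi),x_{\eta+\xi}-x_\eta\rangle .
\end{equation}
Mecke's equation and quadratic growth give
\[
\E R(x_\eta)+\E\int\ell_\xi(x_{\eta+\xi})P(d\xi)=\E\Phi_\eta(x_\eta)\le f(w^*)-\frac\lambda2\E\|x_\eta-w^*\|^2 .
\]
Therefore
\begin{align*}
\E S(x_\eta)&\le\E\int\big[\ell_\xi(x_\eta)-\ell_\xi(x_{\eta+\xi})\big]P(d\xi)-\frac\lambda2\E\|x_\eta-w^*\|^2\\
\text{(by \eqref{lin}, \eqref{dual})}\quad&\le\E\Big[\frac1m\langle x_\eta-w^*,\delta(u)\rangle-\frac\lambda2\|x_\eta-w^*\|^2\Big]\le\frac{\E\|\delta(u)\|^2}{2\lambda m^2} .
\end{align*}

Consider the double integral in \eqref{isom}, with $\xi'=(\phi',a')$. By Lemma \ref{flip}, its integrand vanishes unless $\langle a',x_{\eta+\xi}\rangle$ is an endpoint of $\arg\min\phi'$. This event has probability zero, because the random shift in $\phi'$ is independent of $a'$ and $x_{\eta+\xi}$. Hence $\E\|\delta(u)\|^2\le mG_0^2$, which proves \eqref{half}.

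For $m=n-\sqrt{n\ln n}$, the Poisson tail bound gives $\Pr(|\eta|>n)\le\exp(-(n-m)^2/(2n))=n^{-1/2}$. Since $S\ge0$, conditioning on $|\eta|\le n$ multiplies the expectation by at most $(1-n^{-1/2})^{-1}$. This proves \eqref{halfn}.
\end{proof}

We compare constants in units of $G^2/(\lambda n)$. Weighted stochastic subgradient methods guarantee $2$ \cite{cheng,ljsb}. For exact subgradients, Zhu, Zhang and Xia \cite{zzx} obtain $\pi^2/8\approx1.234$, and they show that no averaging rule does better with harmonic step sizes. With full access to the samples, the smallest dimension-free constant we know of is $1$. It comes from the leave-one-out analysis of ERM \cite{bousquet,zhang,sss}, and we know of no smaller one for linear models. The result of \cite{sridharan}, which \cite{cheng} cites for ERM, concerns linear models and has a much larger constant. Our constants are $0.604$, with $\sigma$ in place of $G$, and $1/2$, with $G_0$ in place of $G$. The instance-dependent guarantees of \cite{frostig,jiang} require smoothness.

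Several ingredients have precedents. The damping of high-order terms by subsample averaging is studied in \cite{buja}, and its stabilizing effect in \cite{elisseeff,soloff}. The double integral in \eqref{isom} also vanishes for the Poisson hulls of Last and Molchanov \cite{hulls}. Lemma \ref{flip} establishes a signed form of that property for convex losses.

\section{Lower Bounds}

A standard parametric argument shows that the constant in Theorem \ref{linear} is optimal, whichever of $G_0$, $\sigma$ and $G$ is used to measure it.

\begin{lemma}\label{floor}
(Statistical limit) Fix $\sigma,\lambda>0$. For all large $n$ and every algorithm with full access to $n$ samples, there is a one-dimensional SVM with $G_0=\sigma$ that satisfies \eqref{assume} with $G=(1+n^{-1/4})\sigma$ and on which
\[
\E S(y_n)\ge\frac{\sigma^2}{2\lambda(n+12\sqrt n)} .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=n^{-1/4}$ and $\Gamma=[-\epsilon\sigma/\lambda,\epsilon\sigma/\lambda]$. Let $a_i\in\{-\sigma,\sigma\}$ have mean $\theta\in[-\epsilon\sigma,\epsilon\sigma]$. For large $n$ the hinge loss is affine on $\Gamma$, so $S(y)=(\lambda y-\theta)^2/(2\lambda)$.

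One sample has Fisher information $1/(\sigma^2-\theta^2)$, which is at most $I=1/(\sigma^2(1-\epsilon^2))$. The prior with density proportional to $\cos^2(\pi\theta/(2\epsilon\sigma))$ has information $I_0=\pi^2/(\epsilon\sigma)^2$. The van Trees inequality \cite{gill} states that, under this prior, every estimator of $\theta$ has mean squared error at least $1/(nI+I_0)$. For $n\ge4$ we have $nI+I_0\le(n+12\sqrt n)/\sigma^2$.
\end{proof}

The next result shows that Algorithm 1 improves on ERM itself, and not only on its analysis. It also shows that the rate $\sigma^2/(2\lambda n)$ ascribed to ERM in \cite{cheng} fails for general samples.

\begin{theorem}\label{erm}
The supremum of $\lambda n\,\E S(x_{[n]})/G^2$, over all dimensions and all problems satisfying \eqref{assume}, tends to $1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is the leave-one-out argument. With $T=[n]\cup\{0\}$, Lemma \ref{stab} and symmetry give
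\[
\E f(x_{[n]})\le\E\tf_0(x_T)+\frac{G^2}{\lambda(n+1)}=\E\tf_T(x_T)+\frac{G^2}{\lambda(n+1)}\le f(w^*)+\frac{G^2}{\lambda(n+1)} .
\]

For the lower bound take $\lambda=1$ and fix $J\ge2$. Put $c_j=\frac1{j(j+1)}$ for $j<J$ and $c_J=\frac1J$, and define
\[
K(p)=\sum_{j=1}^Jc_jp^j,\qquad L(p)=\sum_{j=1}^J\frac{p^{j-1}}j,\qquad H=L(1).
\]
Then $(1-p)L(p)=1-K(p)$.

Let $e_1,\ldots,e_{n^3}$ be the standard basis of $V=\mathbb{R}^{n^3}$. We work in the space $V\oplus V^{\otimes2}\oplus\cdots\oplus V^{\otimes J}$, and $\Gamma$ is its unit ball. For an $n$-subset $A\subset[n^3]$ and any $i\in[n^3]$, set $q_A=n^{-1/2}\sum_{l\in A}e_l$ and
\[
z_A=\big(\sqrt{c_j}\,q_A^{\otimes j}\big)_{j\le J},\qquad
W_{A,i}=\Big(\frac{\sqrt n}{j^2\sqrt{c_j}}\sum_{l=1}^jq_A^{\otimes(l-1)}\otimes e_i\otimes q_A^{\otimes(j-l)}\Big)_{j\le J},
\]
\[
\bar W_A=\frac1n\sum_{i\in A}W_{A,i}=\Big(\frac{q_A^{\otimes j}}{j\sqrt{c_j}}\Big)_{j\le J},\qquad
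v_{A,i}=\bar W_A-W_{A,i}-z_A .
\]
A sample is the function
\[
F_i(x)=\tfrac12\|x\|^2+\max_A\langle v_{A,i},x\rangle,\qquad i\text{ uniform on }[n^3].
\]
Maxima over exponentially many directions were used to make ERM overfit in \cite{feldman}. Here the weights $c_j$ are tuned to give the sharp constant.

We first bound the subgradients. We have $\|z_A\|=1$, $\|\bar W_A\|=O_J(1)$, and
\[
\|W_{A,i}\|^2=\sum_j\frac{n}{j^4c_j}\Big(j+\frac{j(j-1)}n\mathbf 1_{i\in A}\Big)\le n\sum_{j\le J}\frac{j+1}{j^2}+O_J(1)\le(H+2)n+O_J(1).
\]
So \eqref{assume} holds with $\sigma^2=G^2=(H+2)n+O_J(\sqrt n)$.

Next we locate the empirical minimizer. For $n$-subsets $A,A'$ with $p=|A\cap A'|/n$,
\[
\langle z_A,z_{A'}\rangle=K(p),\qquad\langle W_{A,i},z_{A'}\rangle=L(p)\mathbf 1_{i\in A'},\qquad\langle\bar W_A,z_{A'}\rangle=pL(p).
\]
Hence $\langle v_{A,i},z_{A'}\rangle=L(p)\mathbf 1_{i\notin A'}-1$. Since $L$ is increasing on $[0,1]$, the choice $A=A'$ maximizes this expression. It follows that
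\[
F_i(z_A)=H\,\mathbf 1_{i\notin A}-\tfrac12,\qquad \bar W_A-W_{A,i}\in\partial F_i(z_A).
\]
These subgradients sum to zero over $i\in A$. So if the $n$ sampled indices are distinct and form the set $A$, ERM outputs $z_A$. The indices are distinct with probability at least $1-1/n$, and in that case
\[
S(z_A)\ge f(z_A)-f(0)=H(1-n^{-2})-\tfrac12 .
\]
The lower limit of the supremum is therefore at least $(H-\frac12)/(H+2)$. Finally let $J\to\infty$, so that $H\to\infty$.
\end{proof}

\section{Discussion}

For linear models the question of \cite{cheng} is settled in terms of $G_0$: the minimax error is $(1+o(1))G_0^2/(2\lambda n)$ in every dimension. For SVMs this divides Cheng's bound by at least four asymptotically, with no additional oracle calls. The price is that Algorithm 2 stores the returned vectors and solves a convex program.

For general samples our answer is not exact. The optimal coefficient of $\sigma^2/(\lambda n)$ lies between $1/2$ and $(1+\sqrt2)/4$, and ERM does not attain it. The remaining gap can be read from \eqref{tau}: terms of order one favor large subsamples, while terms of order two favor small ones.

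Theorem \ref{main} also asks for more than Cheng's theorem does. It needs each sample to be strongly convex, and its $n$ counts samples, while the number of oracle calls is of order $n^2$. Some increase in calls is unavoidable for a bound whose leading term involves only $\sigma$. In high dimension, $O(n)$ calls leave an error of order $G^2/(\lambda n)$ even when $\sigma=0$ \cite{nemirovski}. It is open whether a nearly linear number of calls suffices for Corollary \ref{cor}, and whether the constant $1/2$ can be reached without the structure \eqref{glm}.

\begin{thebibliography}{99}
\bibitem{cheng} P. Cheng, ``Step size adaptation in first-order method for stochastic strongly convex programming,'' arXiv preprint, October 2011.
\bibitem{breiman} L. Breiman, ``Bagging predictors,'' \emph{Machine Learning}, 1996.
\bibitem{buhlmann} P. B\"uhlmann and B. Yu, ``Analyzing bagging,'' \emph{Ann. Statist.}, 2002.
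\bibitem{bousquet} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{JMLR}, 2002.
\bibitem{zhang} T. Zhang, ``Leave-one-out bounds for kernel methods,'' \emph{Neural Computation}, 2003.
\bibitem{sss} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, ``Stochastic convex optimization,'' \emph{COLT}, 2009.
\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, 1948.
\bibitem{efron} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, 1981.
\bibitem{zzx} Z. Zhu, Y. Zhang and Y. Xia, ``Minimax strong duality and sharp convex-hull limits for the projected subgradient method,'' arXiv:2611.36204, 2026.
\bibitem{ljsb} S. Lacoste-Julien, M. Schmidt and F. Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
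\bibitem{lastpenrose} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{sridharan} K. Sridharan, N. Srebro and S. Shalev-Shwartz, ``Fast rates for regularized objectives,'' \emph{NIPS}, 2008.
\bibitem{frostig} R. Frostig, R. Ge, S. Kakade and A. Sidford, ``Competing with the empirical risk minimizer in a single pass,'' \emph{COLT}, 2015.
\bibitem{jiang} L. Jiang and A. Pananjady, ``Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?'' arXiv:2603.25657, 2026.
\bibitem{buja} A. Buja and W. Stuetzle, ``Observations on bagging,'' \emph{Statistica Sinica}, 2006.
\bibitem{elisseeff} A. Elisseeff, T. Evgeniou and M. Pontil, ``Stability of randomized learning algorithms,'' \emph{JMLR}, 2005.
\bibitem{soloff} J. Soloff, R. F. Barber and R. Willett, ``Bagging provides assumption-free stability,'' \emph{JMLR}, 2024.
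\bibitem{hulls} G. Last and I. Molchanov, ``Poisson hulls,'' \emph{Bernoulli}, 2025.
\bibitem{gill} R. Gill and B. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: the dimension strikes back,'' \emph{NIPS}, 2016.
\bibitem{nemirovski} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
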